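\documentclass[letterpaper,peerreview,final,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\M}{\mathcal M}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\title{Generalized rank weights: a dichotomy statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an extension $\mathbb F_{q^m}/\mathbb F_q$ of finite fields. The generalized rank weights of a linear code over $\mathbb F_{q^m}$, introduced in \cite{fred} and \cite{kuri}, measure what a wiretapper can learn when the code is used for secure network coding. Ducoat \cite{duc} showed that they satisfy Wei's duality. In this paper, we determine the complexity of computing them. If $m\leq 4$, we alternate this duality with a second one and obtain all the weights of any code in deterministic polynomial time. If $m\geq 5$, we prove that, given $r$ and a code of length $n$, it is NP-hard even to approximate the $r^{th}$ weight up to an additive error $\varepsilon n$, for some $\varepsilon>0$ depending only on $q$. The same holds for the worst-case information leakage. The proof goes through a hardness result for almost invariant subspaces of prescribed dimension of a pair of matrices.
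\end{abstract}

\section{Introduction}
Let $q$ be a prime power and let $m\geq 1$. We write $K=\mathbb F_q$ and $L=\mathbb F_{q^m}$. For a subspace $V\subset L^n$, let $V^q$ be its image under the componentwise Frobenius map, and let $\Gamma(L^n)$ be the set of subspaces with $V^q=V$. These are the subspaces having a basis in $K^n$ (\cite{stich}, Lemma 1). The smallest element of $\Gamma(L^n)$ containing $V$ is denoted by $V^*$.

Let $C\subset L^n$ be a linear code of dimension $k$. Its generalized rank weights, due to Oggier and Sboui \cite{fred} and to Kurihara, Matsumoto and Uyematsu \cite{kuri}, are
$$\M_r(C)=\min_{\substack{V\in\Gamma(L^n)\\ \dim (C\cap V)\geq r}}\dim V=\min_{\substack{D\subset C\\ \dim D=r}}\dim D^*\qquad (0\leq r\leq k).$$
Suppose that $C$ is used for coset coding on a linear network with packets of length $m$. A wiretapper who listens to $\mu$ links learns, in the worst case, the equivalent of
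$$\mathcal I_\mu(C)=\max\{\dim(C\cap V)\mid V\in\Gamma(L^n),\ \dim V=\mu\}$$
packets of the secret (see \cite{kuri}, or \cite{mp}, Section II). Ducoat proved the following duality statement \cite{duc}.

\begin{thm}\label{wei}
We have
$$\{\M_r(C)\mid 1\leq r\leq k\}=\{1,\dots,n\}\setminus\{n+1-\M_r(C^\perp)\mid 1\leq r\leq n-k\}.$$
\end{thm}

To assess the security of a given code, one has to compute these weights, or at least to estimate them. This has been done for particular families, such as some cyclic codes \cite{do} and reducible codes \cite{mp}. For arbitrary codes, Gaborit and Z\'emor \cite{gz} showed that computing $\M_1$ is NP-hard under randomized reductions, and deterministic reductions were found recently \cite{gab,gjv}. In these results the field $L$ grows with the input. When $L$ is fixed, $\M_1$ is easy to compute: $\M_1(C)\leq w$ if and only if $C\cap A^n\neq 0$ for one of the finitely many $K$-subspaces $A\subset L$ of dimension at most $w$.

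We settle the question for the whole hierarchy, over every fixed extension. Throughout, $q$ and $m$ are constants and a code is given by a generator matrix.

\begin{thm}\label{easy}
Let $m\leq 4$. The weights $\M_1(C),\dots,\M_k(C)$ of any linear code $C$ over $\mathbb F_{q^m}$ can be computed in deterministic polynomial time.
\end{thm}

Our main result says that from $m=5$ on, one cannot even approximate them. NP-hardness always refers to deterministic polynomial-time reductions.

\begin{thm}\label{hard}
For every $q$ there is $\varepsilon>0$ such that the following holds for every $m\geq 5$. Given a code $C$ over $\mathbb F_{q^m}$ of dimension $k$ and length $n=2k$, and an integer $r$, it is NP-hard to distinguish between the cases
\begin{enumerate}
\item $\M_r(C)\leq 2r+n^{2/3}$;
\item $\M_{r'}(C)\geq 2r'+\varepsilon n$ for all $0\leq r'\leq k$ with $|r'-r|\leq \varepsilon n$.
\end{enumerate}
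\end{thm}

\begin{cor}\label{cor}
Let $m\geq 5$. Given $C$, $r$ and $w$, it is NP-complete to decide whether $\M_r(C)\leq w$. Given $C$, $r$ and $\mu$, it is NP-hard to approximate $\M_r(C)$ or $\mathcal I_\mu(C)$ up to an additive error $\varepsilon n/5$. In particular, $\M_r(C)$ has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{cor}

Theorem \ref{hard} comes from a statement in linear algebra. For $A,B\in K^{k\times k}$ and a subspace $W\subset K^k$, set
$$\partial(W)=\dim(W+AW+BW)-\dim W.$$
This is the quantity which is bounded from below in the theory of dimension expanders \cite{ds,by}.

\begin{thm}\label{matrices}
For every $q$ there is $\eta>0$ such that, given $A,B\in K^{k\times k}$ with $(AB)^2=0$ and an integer $h$, it is NP-hard to distinguish between the cases
\begin{enumerate}
\item $\partial(W)\leq k^{2/3}$ for some $W$ of dimension $h$;
\item $\partial(W)>\eta k$ for every $W$ with $|\dim W-h|\leq \eta k$.
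\end{enumerate}
\end{thm}

The threshold in Theorems \ref{easy} and \ref{hard} is also the one at which the classification of $K$-subspaces of $L$-vector spaces becomes wild (see \cite{dr}). The closest results that we know on the wild side are those of Reineke \cite{rei} and Ringel \cite{rin}, who realize every projective variety as a variety of subrepresentations. They concern exactly invariant subspaces, and give no control of subspaces which are invariant up to an error proportional to the dimension. Obtaining this control is the main point of our proof, which does not use the PCP theorem.

In Section II, we recall a second duality and we attach a code to a pair of matrices. In Section III, we prove Theorem \ref{easy}. In Section IV, we encode an NP-complete problem by a bounded number of equations over the rational function field $K(\theta)$. In Section V, we build matrices over $K$ whose almost invariant subspaces of a prescribed dimension yield exact solutions of these equations, and we deduce the hardness statements.

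\section{General properties: subspaces attached to a code}
We call $C$ nondegenerate if $C^*=L^n$. By choosing a basis of $C^*$ in $K^n$, any code can be regarded as a nondegenerate code of length $\dim C^*$ with the same weights. The next two lemmas are known (see \cite{rand} and \cite{bcmt}, Section 3).

\begin{lem}\label{geom}
Let $G$ be a generator matrix of $C$. Then $C$ is nondegenerate if and only if the columns of $G$ are linearly independent over $K$. In that case, if $U\subset L^k$ is their span over $K$,
$$\M_r(C)=n-\max\{\dim_K(U\cap H)\mid H\subset L^k,\ \dim_L H=k-r\}.$$
\end{lem}

\begin{proof}
The subcodes of dimension $r$ are the spaces $D=\{xG\mid x\in H^\perp\}$ with $\dim H=k-r$. The vectors $v\in K^n$ orthogonal to $D$ are those orthogonal to $D^*$, so they form a space of dimension $n-\dim D^*$. They are also the vectors with $Gv\in H$. Both assertions follow, the first one by taking $H=0$.
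\end{proof}

Let $C$ be nondegenerate. Let $U^\dagger\subset L^k$ be the orthogonal of $U$ for the form $\mathrm{Tr}_{L/K}(\sum x_iy_i)$. Let $C^\dagger$ be the row space of a matrix whose columns form a $K$-basis of $U^\dagger$. It is a nondegenerate code of length $n^\dagger=mk-n$ and of dimension $k^\dagger\leq k$.

\begin{lem}\label{dagger}
For $0\leq r\leq k$, we have $\M_r(C)=mr-n^\dagger+\M_{\max(k^\dagger-r,0)}(C^\dagger)$.
\end{lem}

\begin{proof}
If $\dim H=k-r$, then
$$\dim_K(U^\dagger\cap H^\perp)=mk-\dim_K(U+H)=mr-n+\dim_K(U\cap H).$$
Take the maximum over $H$. The right-hand side gives $mr-\M_r(C)$. The $L$-span of $U^\dagger$ has dimension $k^\dagger$, so the left-hand side gives $n^\dagger$ if $r\geq k^\dagger$, and $n^\dagger-\M_{k^\dagger-r}(C^\dagger)$ otherwise.
\end{proof}

We now come to the only place where the hypothesis $m\geq 5$ is used. Fix $\alpha$ such that $L=K(\alpha)$.

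\begin{prop}\label{pair}
Let $m\geq5$, and let $A,B\in K^{k\times k}$ be such that $I-AB$ is invertible. The code $C$ generated by the rows of
$$\begin{bmatrix} I+\alpha B & \alpha^2I+\alpha A\end{bmatrix}$$
has dimension $k$. For $0\leq r\leq k$, the integer $t=\M_r(C)-2r$ is nonnegative, and
\begin{enumerate}
\item $t\leq\partial(W)$ for every $W\subset K^k$ of dimension $k-r$;
\item there is $W\subset K^k$ with $k-r-8t\leq\dim W\leq k-r$ and $\partial(W)\leq 9t$.
\end{enumerate}
\end{prop}

\begin{proof}
The columns span over $K$ the space $U=\{x+\alpha(Bx+Ay)+\alpha^2y\mid x,y\in K^k\}$, of dimension $2k$. For $W\subset K^k$ with $L$-span $W_L$, the above vector lies in $W_L$ if and only if $x$, $y$ and $Bx+Ay$ lie in $W$. Hence
\begin{equation}\label{UW}
\dim_K(U\cap W_L)=2\dim W-\partial(W).
\end{equation}
Moreover $U\cap\alpha U=0$. Indeed, an equality
$$x+\alpha(Bx+Ay)+\alpha^2y=\alpha x'+\alpha^2(Bx'+Ay')+\alpha^3y'$$
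gives $x=y'=0$, $y=Bx'$ and $x'=Ay=ABx'$, so that $x'=y=0$.

Let $H\subset L^k$ be an $L$-subspace of dimension $h$, and set $t_H=2h-\dim_K(U\cap H)$. For $0\leq j\leq m$, let
$$H_j=H\cap(K^k\oplus\alpha K^k\oplus\dots\oplus\alpha^{j-1}K^k),\qquad g_j=jh-\dim_K H_j.$$
For $0<j<m$ we have $H_j+\alpha H_j\subset H_{j+1}$ and $H_j\cap\alpha H_j=\alpha H_{j-1}$. The sequence $(g_j)$ is therefore concave. Since $g_0=g_m=0$, it is nonnegative and
$$g_4\geq\frac{m-4}{m-1}\,g_1\geq \frac{g_1}{4}.$$
As $H_4$ contains $(U\cap H)\oplus\alpha(U\cap H)$, we also have $g_4\leq 2t_H$. Thus $0\leq g_1\leq 8t_H$.

Put $W=H_1$, of dimension $h-g_1$. The space $W\oplus\alpha W\oplus\alpha^2W$ has codimension at most $3g_1$ in $H_3$, and $H_3$ contains $U\cap H$. So $\dim_K(U\cap W_L)\geq 2h-t_H-3g_1$, and (\ref{UW}) gives $\partial(W)\leq t_H+g_1\leq 9t_H$.

The inequality $t_H\geq0$, applied to the $L$-span of $U$, shows that $\dim C=k$. By Lemma \ref{geom}, $t$ is the minimum of $t_H$ over the subspaces $H$ of dimension $k-r$. Now 1) follows from (\ref{UW}), and 2) from the previous paragraph.
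\end{proof}

\section{Duality and small extension degrees: proof of Theorem \ref{easy}}
The algorithm alternates the operations $C\mapsto C^\perp$ and $C\mapsto C^\dagger$. They play the role of the reflection functors of \cite{dr}, but we will not need any representation theory.

\begin{defn}
Let $m=4$. A code $C$ of dimension $k$ and length $2k$ is balanced if $\dim D^*\geq 2\dim D$ for every subcode $D$. A subcode for which equality holds is called tight.
\end{defn}

\begin{lem}\label{balanced}
Let $C$ be balanced. A maximal chain $0=D_0\subsetneq\dots\subsetneq D_p=C$ of tight subcodes can be found in deterministic polynomial time. Let $r_i=\dim D_i-\dim D_{i-1}$. Then $\M_r(C)=2r$ if $r$ is the sum of a subfamily of $(r_1,\dots,r_p)$, and $\M_r(C)=2r+1$ otherwise.
\end{lem}

Let us first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem \ref{easy}]
Call $n+k$ the size of a code. We show that, for $C\neq0$, one can in polynomial time either establish that $m=4$ and $C$ is balanced, or reduce the computation to a single code of smaller size. This suffices, since the subset sums in Lemma \ref{balanced} are at most $k$ and are found by dynamic programming.

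If $C$ is degenerate, we shorten its length to $\dim C^*$. If $2k>n$, we pass to $C^\perp$ and use Theorem \ref{wei}. If $C$ is nondegenerate and $2n>mk$, we pass to $C^\dagger$ and use Lemma \ref{dagger}. If none of these applies, then $4k\leq 2n\leq mk$, so $m=4$ and $n=2k$.

In this last case, set $C_0=C$ and $C_{i+1}=(C_i^\perp)^\dagger$ for $0\leq i<k$. If some $C_i^\perp$ is degenerate, or if some $C_{i+1}$ has dimension less than $k$, we stop: we have reached a smaller code, whose weights determine those of $C$.

Otherwise all the $C_i$ have length $2k$ and dimension $k$, and we claim that $C$ is balanced. Suppose that $\M_r(C_i)\leq 2r-1$ with $r\geq 1$ and $i<k$. Choose $V\in\Gamma(L^n)$ of dimension $2r-1$ with $\dim(C_i\cap V)\geq r$, and put $\rho=k-r+1$. Then $V^\perp\in\Gamma(L^n)$ has dimension $2\rho-1$, and
$$\dim(C_i^\perp\cap V^\perp)=2k-\dim(C_i+V)\geq\rho.$$
So $\M_\rho(C_i^\perp)\leq2\rho-1$, and Lemma \ref{dagger} yields
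$$\M_{r-1}(C_{i+1})=\M_\rho(C_i^\perp)-4\rho+2k\leq 2(r-1)-1.$$
Starting from $\M_r(C)\leq 2r-1$, we would get $\M_0(C_r)\leq-1$, which is absurd.
\end{proof}

\begin{proof}[Proof of Lemma \ref{balanced}]
\emph{Step 1: $\M_r(C)\leq 2r+1$.} Consider a code of length $n'$ and dimension $k'$ with $4k'>(4-w)n'$. It meets $A^{n'}$ nontrivially for any $w$-dimensional $K$-subspace $A\subset L$, so its first weight is at most $w$. In particular $\M_1(C)\leq3$.

Assume the bound for some $r<k$, and take $V\in\Gamma(L^n)$ of dimension $2r+1$ with $\dim(C\cap V)\geq r$. If this inequality is strict, then $\M_{r+1}(C)\leq 2r+1$. If not, the image of $C$ in $L^n/V$ is a code of length $2(k-r)-1$ and dimension $k-r$. Its first weight is at most $2$, whence $\M_{r+1}(C)\leq 2r+3$.

\emph{Step 2: the dimensions of the tight subcodes.} We have $(D+D')^*=D^*+D'^*$ and $(D\cap D')^*\subset D^*\cap D'^*$. It follows that sums and intersections of tight subcodes are tight. By the Jordan--H\"older theorem for this lattice of subspaces, all its maximal chains have the same jumps $r_1,\dots,r_p$ up to order. So the dimension of a tight subcode is a sum of some of the $r_i$.

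For the converse, it is enough to show that two adjacent unequal jumps of a maximal chain can be exchanged. A tight subcode satisfies $D=C\cap D^*$. Hence, if $D\subset D'$ are tight, $D'/D$ is a balanced code in $D'^*/D^*$, and its tight subcodes correspond to those of $C$ lying between $D$ and $D'$. We may thus assume that $p=2$ and $r_1\neq r_2$. After a change of coordinates over $K$, the code has a generator matrix
$$\begin{bmatrix}G_1&0\\ X&G_2\end{bmatrix},$$
where $G_i$ generates a balanced code $C_i$ of dimension $r_i$ whose only tight subcodes are $0$ and $C_i$. Consider the $K$-linear map
$$L^{r_2\times r_1}\times K^{2r_2\times 2r_1}\longrightarrow L^{r_2\times 2r_1},\qquad (R,S)\longmapsto RG_1+G_2S.$$
Both sides have dimension $8r_1r_2$ over $K$. Let $(R,S)$ be in its kernel. The map $y\mapsto yS$ sends $C_2$ into $C_1$, and its kernel $V$ and its image $V'$ are stable under Frobenius. For $D=C_2\cap V$ and $D'=C_2S$ we get
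$$2r_2=2\dim D+2\dim D'\leq\dim D^*+\dim D'^*\leq\dim V+\dim V'=2r_2.$$
So $D$ and $D'$ are tight. The case $D=0$ would give $D'=C_1$ and $r_1=r_2$. Hence $D=C_2$, which forces $S=0$ and $R=0$.

The map is therefore bijective, and we can write $X=RG_1+G_2S$. The rows of $\begin{bmatrix}G_2S&G_2\end{bmatrix}$ then span a tight subcode of dimension $r_2$, as required. Together with Step 1, this proves the formula for $\M_r(C)$.

\emph{Step 3: finding a maximal chain.} Suppose that $C\cap C^q\neq0$, and take $c\neq0$ with $c,c^q\in C$. These two vectors are independent since $\M_1(C)\geq2$. Their span $D$ has $D^*=\langle c\rangle^*$, of dimension at most $4$, so $D$ is tight. We find a maximal chain in $D$ by inspection and continue with $C/D$.

Suppose now that $C\cap C^q=0$, so that $L^n=C\oplus C^q$. Define $K$-linear maps $f_1,f_2:C\to C$ by $c^{q^2}=f_1(c)+f_2(c)^q$. A subcode $D$ is tight if and only if $D\oplus D^q$ is stable under Frobenius, that is, if and only if $D$ is stable under $f_1$ and $f_2$. The tight subcodes are thus the submodules of $C$ over the $K$-algebra generated by $L$, $f_1$ and $f_2$. Over a fixed finite field, a composition series of a module given by matrices can be computed in deterministic polynomial time \cite{ron}.
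\end{proof}

\section{Tilings and equations over a function field}
We start from the following problem. A finite set $\Sigma$ and two relations $\mathsf H,\mathsf V\subset\Sigma^2$ are fixed. An instance consists of an even integer $a$ and of lists $\Sigma_{ij}\subset\Sigma$ for $0\leq i,j<a$. A tiling is a choice of elements $\sigma_{ij}\in\Sigma_{ij}$ such that $(\sigma_{ij},\sigma_{i+1,j})\in\mathsf H$ and $(\sigma_{ij},\sigma_{i,j+1})\in\mathsf V$ whenever the indices are in range. For suitable $\Sigma,\mathsf H,\mathsf V$, deciding whether a tiling exists is NP-complete. This is the usual simulation by tiles of a fixed nondeterministic Turing machine for satisfiability \cite{veb}.

From now on, all constants, including those implied by $O(\cdot)$, depend only on $q$. Let $F=K(\theta)$, where $\theta$ is an indeterminate, and set
$$\varphi_1=\theta+\theta^q,\qquad\varphi_2=\theta+\theta^q+\theta^{q^2}.$$
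If $\ell\subset F^c$ is a line, the $K[\theta]$-module $\ell\cap K[\theta]^c$ has a single generator. The largest degree of a coordinate of this generator is called the height of $\ell$.

\begin{defn}
A diagram consists of six spaces $F^{c_1},\dots,F^{c_6}$ and of a list of maps $f:F^{c_v}\to F^{c_w}$, called arrows. Each arrow is either a linear map given by a matrix over $K[\theta]$, or one of the two substitutions $y\mapsto y\circ\varphi_i$. A solution is a family of subspaces $\ell_v\subset F^{c_v}$, with $\ell_1,\dots,\ell_5$ lines and $\ell_6=0$, such that $f(\ell_v)\subset\ell_w$ for every arrow.
\end{defn}

\begin{prop}\label{diagram}
From an instance of the tiling problem, one can compute in polynomial time an integer $b=a^{O(1)}$ and a diagram with the following properties.
\begin{enumerate}
\item The $c_v$ and the number of arrows are constants, and the entries of the matrices have degree at most $b$.
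\item If there is a tiling, the diagram has a solution whose lines have height at most $b$.
\item If there is no tiling, the diagram has no solution, of any height.
\end{enumerate}
\end{prop}

We first place the grid in a finite field. Let $d=6a+1$, and let $\beta$ generate a normal basis of $\mathbb F_{q^d}/K$. The field and $\beta$ can be constructed in deterministic polynomial time \cite{sho,len}. With $\tau$ the Frobenius map, put
$$\beta_{ij}=(1+\tau)^i(1+\tau+\tau^2)^j\beta\qquad(0\leq i,j<a).$$
Then $\varphi_1(\beta_{ij})=\beta_{i+1,j}$ and $\varphi_2(\beta_{ij})=\beta_{i,j+1}$ when the indices are in range.

The polynomials $(1+\tau)^i(1+\tau+\tau^2)^j$ are distinct, have constant term $1$ and have degree less than $d/2$. For two of them and $0\leq l\leq d/2$, a congruence $\tau^lp\equiv p'$ modulo $\tau^d-1$ is therefore an equality, which forces $l=0$ and $p=p'$. So the $\beta_{ij}$ have degree $d$ over $K$ and are pairwise non-conjugate. Let $Z\in K[\theta]$ be the product of their minimal polynomials. It is squarefree of even degree $a^2d$, and its prime factors have odd degree. Any values in $K$ at the points $\beta_{ij}$ are taken by some polynomial of $K[\theta]$ of degree less than $\deg Z$.

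Let $\mathcal O\subset F$ be the ring of functions with no pole at any $\beta_{ij}$. We describe $\mathcal O$ by a projective quadric. The use of traces in a quaternion algebra to express integrality is due to Eisentr\"ager \cite{eis} and Poonen \cite{poo}. Fix an irreducible form $Q(x,y)=x^2+xy+\nu y^2$ over $K$ and consider the equation
\begin{equation}\label{quadric}
Z\,Q(y_1,y_2)+Q(y_3,y_4)=y_0^2.
\end{equation}

\begin{lem}\label{integral}
\mbox{}
\begin{enumerate}
\item A solution of (\ref{quadric}) in $F^5$ with $y_0=0$ is zero. A solution with $y_0=1$ lies in $\mathcal O^5$.
\item For every $u\in K[\theta]$, there is a solution in $K[\theta]^5$ with $y_0\neq0$ and $2y_1+y_2=uy_0$, of degree $O(\max(\deg Z,\deg u))$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathrm{val}$ be the valuation at a prime factor of $Z$. Since $d$ is odd, $Q$ is anisotropic over the residue field, and $\mathrm{val}\,Q(x,y)=2\min(\mathrm{val}\,x,\mathrm{val}\,y)$. If they are nonzero, the two terms on the left of (\ref{quadric}) have valuations of different parities. The valuation of their sum is thus the smaller of the two, and 1) follows.

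In 2), the case $u=0$ is settled by $(y_0,\dots,y_4)=(1,0,0,1,0)$. Let $u\neq0$. Let $E=F(\omega)$ with $\omega^2-\omega+\nu=0$, so that $x+y\omega$ has norm $Q(x,y)$ and trace $2x+y$. Consider the quaternion algebra $\mathcal D=E\oplus E\mathbf j$, where $\mathbf j^2=-Z$ and $\mathbf je=\bar e\mathbf j$. As $E/F$ is unramified, $\mathcal D$ splits at every place where $Z$ has even valuation, including infinity. It can therefore ramify only at the prime factors of $Z$.

The separable polynomial $X^2-ZuX+Z$ is Eisenstein at each of these primes. Now a separable quadratic extension of a global field embeds in a quaternion algebra as soon as no ramified place of the algebra splits in it (\cite{voi}, Proposition 14.6.7). Hence $\mathcal D$ contains an element of reduced trace $Zu$ and reduced norm $Z$. Writing it as $Z(y_1+y_2\omega)+(y_3+y_4\omega)\mathbf j$, we obtain a solution of (\ref{quadric}) over $F$ with $y_0=1$ and $2y_1+y_2=u$.

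To bound the degree, we use Cassels' descent \cite{cas}. Substituting $y_2=uy_0-2y_1$ in (\ref{quadric}) gives an isotropic quadratic form $f$ in four variables, whose coefficients are polynomials of degree at most $\rho=\deg Z+2\deg u$. Write $f(x,y)=f(x+y)-f(x)-f(y)$. Let $x\in K[\theta]^4$ be a nonzero vector of least degree with $f(x)=0$. Number the coordinates so that $\deg x_1=\deg x$, and suppose that $\deg x>3\rho$.

By linear algebra, there is a nonzero polynomial $g$ of degree at most $3\rho$ such that the expansions of $gx_i/x_1$ in $K((\theta^{-1}))$, for $i=2,3,4$, have no terms in $\theta^{-1},\dots,\theta^{-\rho}$. The polynomial part of $gx/x_1$ is a vector $y=gx/x_1+w$ with $\deg w<-\rho$. It is nonzero and of degree at most $3\rho$, so $f(y)\neq0$. The vector
$$f(y)x-f(x,y)y=f(w)x-f(x,w)w$$
is a nonzero polynomial zero of $f$, as its first expression shows. Its second expression has degree less than $\deg x$, a contradiction. So $\deg x\leq3\rho$, and the corresponding solution has $y_0\neq0$ by 1).
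\end{proof}

\begin{proof}[Proof of Proposition \ref{diagram}]
We express the local constraints as divisibility by $Z$, in the manner of \cite{bs}. Choose by interpolation polynomials $p_\sigma$ ($\sigma\in\Sigma$), $p'$ and $p''$ whose values at $\beta_{ij}$ are the indicators of the conditions $\sigma\in\Sigma_{ij}$, $i<a-1$ and $j<a-1$, respectively. Consider the equations
\begin{equation}\label{system}
\begin{aligned}
\textstyle\sum_\sigma p_\sigma x_\sigma-1&=Zu,\\
p'x_\sigma x'_{\sigma'}&=Zu'_{\sigma\sigma'}&&\text{for }(\sigma,\sigma')\notin\mathsf H,\\
p''x_\sigma x''_{\sigma'}&=Zu''_{\sigma\sigma'}&&\text{for }(\sigma,\sigma')\notin\mathsf V,
\end{aligned}
\end{equation}
together with
\begin{equation}\label{subst}
x'_\sigma=x_\sigma\circ\varphi_1,\qquad x''_\sigma=x_\sigma\circ\varphi_2\qquad(\sigma\in\Sigma).
\end{equation}
A tiling gives a solution in polynomials of degree $O(\deg Z)$: let $x_\sigma(\beta_{ij})$ be $1$ if $\sigma_{ij}=\sigma$, and $0$ otherwise. Conversely, a solution in $\mathcal O$ can be evaluated at the $\beta_{ij}$. By the first equation, we may choose $\sigma_{ij}\in\Sigma_{ij}$ with $x_{\sigma_{ij}}(\beta_{ij})\neq0$. The other equations show that this choice is a tiling.

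Now replace each unknown of (\ref{system}) by $(2y_1+y_2)/y_0$. Here $y_1,\dots,y_4$ are four new variables attached to that unknown and subject to (\ref{quadric}), while $y_0$ is common to all the unknowns. After multiplying (\ref{system}) by $y_0^2$, we get a constant number of homogeneous quadratic equations in a vector $y$ with a constant number $c$ of coordinates. Let $\pi(y)$, $\pi'(y)$ and $\pi''(y)$ be the vectors $y_0(1,x)$, $y_0(1,x')$ and $y_0(1,x'')$ of $F^{1+|\Sigma|}$. They are linear in $y$.

We linearize the quadratic equations as in \cite{rei}. The first space of the diagram is $F^{c\times c}$, the second is $F^c$, the next three are $F^{1+|\Sigma|}$, and the sixth has one coordinate for each quadratic equation. The arrows are:
\begin{itemize}
\item from $1$ to $2$, the maps extracting a row or a column;
\item from $1$ to $6$, a linear map sending $yy^T$ to the values at $y$ of the quadratic equations;
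\item from $2$ to $3$, $4$ and $5$, the maps $\pi$, $\pi'$ and $\pi''$;
\item from $3$ to $4$ and from $3$ to $5$, the substitutions of $\varphi_1$ and $\varphi_2$.
\end{itemize}

In a solution with $\ell_2=Fy$, the first arrows force $\ell_1=Fyy^T$, so $y$ satisfies the quadratic equations. By Lemma \ref{integral}, we may take $y_0=1$, and we get a solution of (\ref{system}) in $\mathcal O$. The remaining arrows give (\ref{subst}). This proves 3).

Conversely, take the polynomial solution given by a tiling. Apply the second part of Lemma \ref{integral} to each unknown and clear denominators. We obtain a vector $y$ of degree $O(\deg Z)$, and the vectors $yy^T$, $y$, $\pi(y)$, $\pi'(y)$, $\pi''(y)$ span the lines of a solution. So 1) and 2) hold with $b$ a constant multiple of $\deg Z$.
\end{proof}

\section{Almost invariant subspaces: proof of Theorems \ref{hard} and \ref{matrices}}
For a linear map $f$ and finite-dimensional subspaces $W$ and $W'$ of its source and target, define the defect
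$$\delta(f;W,W')=\dim(fW+W')-\dim W'.$$
It is the codimension of $W\cap f^{-1}W'$ in $W$. We write $\delta(f;W)$ when $W'=W$. Both $\delta(f+f';W)$ and $\delta(ff';W)$ are at most $\delta(f;W)+\delta(f';W)$. Adding or removing one dimension in $W$ or in $W'$ changes $\delta(f;W,W')$ by at most $1$.

We need the monotone expanders of Bourgain and Yehudayoff \cite{by}. Let $[s]=\{0,\dots,s-1\}$.

\begin{thm}[\cite{by}]\label{monotone}
There is an absolute constant $\kappa>0$ such that, for every large $s$, one can construct in time polynomial in $s$ a family $\Psi$ of boundedly many strictly increasing partial maps $[s]\to[s]$ with
$$\Big|\bigcup_{\psi\in\Psi}\psi(J)\Big|\geq(1+\kappa)|J|\qquad\text{for all }J\subset[s]\text{ with }|J|\leq s/2.$$
\end{thm}

We add to $\Psi$ the inverses of its elements. Applying the theorem to $J$ or to its complement, we get, for every $J\subset[s]$,
\begin{equation}\label{edge}
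\sum_{\psi\in\Psi}|\psi(J)\setminus J|\geq\kappa\min(|J|,s-|J|).
\end{equation}

Take a diagram and an integer $b$ as in Proposition \ref{diagram}. We may assume that $b$ exceeds any given constant. Set $s=b^4$ and $T=\theta^s$, and let $P$ be the space of polynomials of degree less than $s$ in $K[\theta]$. For $z\in P$, define $K$-linear maps $z^{(0)},z^{(1)}:P\to P$ by
$$zu=z^{(0)}u+T\,z^{(1)}u.$$
For each $v$, let $V_v=(P^{c_v})^s$, a $K$-vector space of dimension $c_vs^2$. Its elements have $s$ blocks, indexed by $j\in[s]$. The following maps, of which there are boundedly many, will be called the \emph{operators}:
\begin{itemize}
\item for $\psi\in\Psi$, the map $G_\psi$ on $V_v$ which moves block $j$ to position $\psi(j)$, and erases it if $\psi(j)$ is undefined;
\item for $i=0,1$, the map $\Delta^{(i)}$ on $V_v$ which acts on block $j$ by $(\theta^j)^{(i)}$;
\item for $i=0,1$, the map $\theta^{(i)}$, acting on all the blocks of $V_v$;
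\item for each arrow $f$ from $v$ to $w$, the map $\bar f:V_v\to V_w$ which applies $f$ to each block and reduces the result modulo $T$.
\end{itemize}
A family of subspaces $W_v\subset V_v$ has defect at most $t$ if each operator has defect at most $t$ with respect to the corresponding subspaces. Set $(e_1,\dots,e_6)=(1,1,1,1,1,0)$.

\begin{prop}\label{transfer}
There is a constant $\eta_0>0$ such that the following holds.
\begin{enumerate}
\item If the diagram has a solution of height at most $b$, there is a family $(W_v)$ of defect $O(bs)$ with $\dim W_v=e_vs^2$.
\item If $(W_v)$ has defect at most $t$, there are integers $0\leq e'_v\leq c_v$ with $\dim W_v=e'_vs^2+O(t)$. If moreover $t\leq\eta_0s^2$ and $e'_v=e_v$ for all $v$, then the diagram has a solution.
\end{enumerate}
\end{prop}

We postpone the proof and first derive the hardness statements.

\begin{proof}[Proof of Theorem \ref{matrices}]
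We use the following remark twice. Let $W$ be a subspace of a direct sum $\bigoplus E_i$ with boundedly many summands, having defect at most $t$ for each projection. Then $\dim W=\sum\dim(W\cap E_i)+O(t)$. Furthermore, any map $f:E_i\to E_l$, extended by zero, satisfies
$$\delta(f;W\cap E_i,W\cap E_l)\leq\delta(f;W).$$
If $f$ is injective, this gives $\dim(W\cap E_i)\leq\dim(W\cap E_l)+\delta(f;W)$.

Let $N=1+\max c_v$, and let $V$ be the direct sum, over $v$, of $N^{v-1}$ copies of $V_v$. Form a list $S_1,\dots,S_g$ of endomorphisms of $V$, of bounded length, with $S_2=0$ and $S_g=I$. The other members of the list are the projections onto the summands, the identity maps between any two copies of the same $V_v$, and the operators, acting on the first copies. On $V^g$, of dimension $k=O(s^2)$, define
$$A(w_1,\dots,w_g)=(0,w_1,\dots,w_{g-1}),\qquad B(w_1,\dots,w_g)=\Big(\sum_iS_iw_i,0,\dots,0\Big).$$
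Since $S_2=0$, we have $(AB)^2=0$. Put $h=gs^2\sum_ve_vN^{v-1}$. All these data are computable in polynomial time.

If there is a tiling, let $(W_v)$ be given by Proposition \ref{transfer}. Placing $W_v$ in every copy of $V_v$, we get a subspace $W\subset V^g$ of dimension $h$ with $\partial(W)=O(bs)=O(s^{5/4})$. This is at most $k^{2/3}$ for large $b$, because $k\geq s^2$.

Conversely, let $W\subset V^g$ satisfy $\partial(W)\leq t$ and $|\dim W-h|\leq t$, where $t=\eta k$. Let $E_{il}$ be the identity map from the $l^{th}$ to the $i^{th}$ summand of $V^g$. We have
$$E_{11}=BA^{g-1},\qquad E_{i1}=A^{i-1}E_{11},\qquad S_iE_{11}=BE_{i1},$$
$$E_{1l}=BA^{g-l}-\sum_{i<l}(S_{g-l+i}E_{11})E_{1i}.$$
So all the $E_{il}$ and $S_iE_{11}$ are expressions of bounded size in $A$ and $B$, and they have defect $O(t)$ on $W$. By the remark, the intersection of $W$ with the first summand $V$ has dimension $h/g+O(t)$, and has defect $O(t)$ for every $S_i$. By the remark again, its intersections $W_v$ with the first copies of the $V_v$ form a family of defect $O(t)$, and
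$$\sum_vN^{v-1}\dim W_v=s^2\sum_vN^{v-1}e_v+O(t).$$
If $\eta$ is small enough, the integers $e'_v$ of Proposition \ref{transfer} satisfy $\sum N^{v-1}e'_v=\sum N^{v-1}e_v$. They equal the $e_v$, by uniqueness of the expansion in base $N$. For small $\eta$ the diagram thus has a solution, and there is a tiling by Proposition \ref{diagram}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard} and Corollary \ref{cor}]
Take $A$, $B$, $h$ as in Theorem \ref{matrices}, and let $C$ be the code of Proposition \ref{pair}. Set $r=k-h$ and $\varepsilon=\eta/18$. In the first case of Theorem \ref{matrices}, $\M_r(C)\leq2r+k^{2/3}$. Suppose now that $\M_{r'}(C)<2r'+\varepsilon n$ for some $r'$ with $|r'-r|\leq\varepsilon n$. Proposition \ref{pair} gives $W$ such that $|\dim W-h|$ and $\partial(W)$ are both at most $9\varepsilon n=\eta k$, which is excluded in the second case. This proves the theorem.

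In the first case of Theorem \ref{hard}, pass from a space attaining $\M_r(C)$ to a subspace of dimension $2r$ in $\Gamma(L^n)$. This gives $\mathcal I_{2r}(C)\geq r-n^{2/3}$. In the second case, $r'=\mathcal I_{2r}(C)$ satisfies $2r'\leq\M_{r'}(C)\leq2r$. Then either $r'<r-\varepsilon n$, or $2r'+\varepsilon n\leq 2r$, and so $r'\leq r-\varepsilon n/2$. For large $n$, an estimate of $\M_r(C)$ or of $\mathcal I_{2r}(C)$ with error $\varepsilon n/5$ therefore separates the two cases. An approximation scheme would give such an estimate, since $\M_r(C)\leq n$. Finally, a subcode certifies that $\M_r(C)\leq w$, so the decision problem is in NP.
\end{proof}

It remains to prove Proposition \ref{transfer}. For a subspace $W$ of a space of vectors with $s$ blocks, let $W[j]$ be the set of $j^{th}$ blocks of those elements of $W$ whose blocks of index greater than $j$ vanish. We have $\sum_j\dim W[j]=\dim W$. If $f$ acts in the same way on each block, then $(fW+W')[j]$ contains $fW[j]+W'[j]$, so that
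\begin{equation}\label{slices}
\sum_j\delta(f;W[j],W'[j])\leq\delta(f;W,W').
\end{equation}

The key step takes place over $F_0=K(T)$. Since $1,\theta,\dots,\theta^{s-1}$ is a basis of $F$ over $F_0$, we have $V_v\otimes_KF_0=(F^{c_v})^s$. On this space $\Delta=\Delta^{(0)}+T\Delta^{(1)}$ multiplies block $j$ by $\theta^j$, and $\theta^{(0)}+T\theta^{(1)}$ is the multiplication by $\theta$. These two maps and the $G_\psi$ are $F$-linear.

The first part of the next lemma adapts the leading-term argument of Dvir and Shpilka \cite{ds} to a product of graphs of the kind used in \cite{dw}. The second part rests on a dichotomy similar to the one for almost automorphisms of expander graphs in \cite{kt}.

\begin{lem}\label{rigid}
Let $c$ be one of the $c_v$. Let $Y\subset(F^c)^s$ be an $F_0$-subspace having defect at most $t$ for $\theta$, $\Delta$ and all the $G_\psi$, dimensions being taken over $F_0$.
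\begin{enumerate}
\item There is an integer $0\leq e\leq c$ with $\sum_j|\dim Y[j]-es|=O(t)$.
\item If $t/s^2$ is less than a suitable positive constant, then $\delta(z;Y)=O(t)$ for every $z\in K[\theta]$, uniformly in $z$.
\end{enumerate}
\end{lem}

\begin{proof}
To a nonzero vector we attach the triple $(j,i,u)$, where $j$ is the index of its last nonzero block, $i$ is the index of the last nonzero coordinate of this block, and $u\in\mathbb Z/s\mathbb Z$ is the $\theta$-adic valuation of this coordinate. Let $I(Y)$ be the set of triples of the nonzero vectors of $Y$.

The nonzero elements of an $F_0$-subspace $R\subset F$ have exactly $\dim R$ valuations modulo $s$. Indeed, elements with distinct valuations modulo $s$ are independent over $F_0$. Conversely, $R\cap K[\theta]$ is a direct summand of rank $\dim R$ of the free $K[T]$-module $K[\theta]$. Its image in $K[\theta]/(\theta^s)$ thus has dimension $\dim R$, and exhibits as many valuations. It follows that $I(Y)$ contains exactly $\dim Y[j]$ triples with first entry $j$.

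On triples, $\Delta$ acts as the permutation $(j,i,u)\mapsto(j,i,u+j)$. Since $\psi$ is increasing, $G_\psi$ acts as $(j,i,u)\mapsto(\psi(j),i,u)$ whenever $\psi(j)$ is defined. For each of these maps $f$, the set $I(Y+fY)$ contains $I(Y)$ and its image, and has at most $|I(Y)|+t$ elements. So each map sends at most $t$ elements of $I(Y)$ outside $I(Y)$.

Apply (\ref{edge}) to the set $\{j\mid(j,i,u)\in I(Y)\}$, for each pair $(i,u)$. It shows that $I(Y)$ differs by $O(t)$ elements from a set of the form $\{(j,i,u)\mid u\in B_i\}$, with $B_i\subset\mathbb Z/s\mathbb Z$. The number of elements that $\Delta$ moves out of this set is then $O(t)$. This number equals
$$\sum_i\sum_{j\in[s]}|(B_i+j)\setminus B_i|=\sum_i|B_i|(s-|B_i|)\geq\frac s2\sum_i\min(|B_i|,s-|B_i|).$$
After changing $O(t)$ more triples, each $B_i$ is therefore empty or full. This proves 1), with $e$ the number of full sets.

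Let $z\in K[\theta]$. Multiplication by $z$ commutes with $\theta$, $\Delta$ and the $G_\psi$, so $Y+zY$ has defect at most $2t$ for these maps. Apply 1) to $Y$ and to $Y+zY$. We find a constant $\lambda\geq1$, independent of $z$, such that $\delta(z;Y)$ lies within $\lambda t$ of a multiple of $s^2$. Assume that $3\lambda t<s^2$. Then
$$\delta(z;Y)\leq2\lambda t\quad\Longrightarrow\quad\delta(z;Y)\leq\lambda t.$$
The set of $z$ with $\delta(z;Y)\leq\lambda t$ is consequently closed under sums and products. It contains $K$ and $\theta$, so it is all of $K[\theta]$.
\end{proof}

Once all polynomials are available, a counting argument produces an exact line.

\begin{lem}\label{line}
Let $0<\gamma\leq1/8$ and $s\geq8$. Let $W\subset P^c$ be a $K$-subspace with $|\dim W-s|\leq\gamma s$, and put $W^+=W\oplus TW\oplus T^2W$. Suppose that the average of $\delta(z;W,W^+)$ over the polynomials $z$ of degree less than $2s$ is at most $\gamma s$. Then there is a line $\ell\subset F^c$ with
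$$\dim_K(W\cap\ell)\geq(1-2\gamma)s-1.$$
\end{lem}

\begin{proof}
Choose $z$ of degree less than $2s$ and $u\in W$ uniformly at random. The probability that $zu\in W^+$ is the average of $q^{-\delta(z;W,W^+)}$. By convexity it is at least $q^{-\gamma s}$.

Call $u$ good if the space $R_u=\{z\mid\deg z<2s,\ zu\in W^+\}$ has dimension at least $7s/4$. If $u$ is not good, then $zu\in W^+$ with probability at most $q^{-s/4}$. So the proportion of good vectors is at least $q^{-\gamma s}-q^{-s/4}\geq q^{-\gamma s-1}$.

If two good vectors $u,u'$ were independent over $F$, then $W^+$ would contain $R_uu\oplus R_{u'}u'$, of dimension at least $7s/2$. But $\dim W^+\leq27s/8$. Hence all the good vectors lie on one line $\ell$, and $\dim(W\cap\ell)\geq\dim W-\gamma s-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
1) Let $(\ell_v)$ be the solution, and let $W_v^0=(\ell_v\cap P^{c_v})^s$. Let $R_v\subset P^{c_v}$ be the space of vectors involving only monomials of degree less than $b$ or at least $s-b$. It has dimension $O(b)$.

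Write an element of $\ell_v\cap K[\theta]^{c_v}$ as $\sum_iT^iw_i$ with $w_i\in P^{c_v}$. We claim that each $w_i$ lies in $(\ell_v\cap P^{c_v})+R_v$. By linearity, it suffices to treat the product of the generator by a power of $\theta$. The monomials of this product have at most $b+1$ consecutive degrees. So either only one $w_i$ is nonzero, and it lies in $\ell_v$, or two are nonzero, and both lie in $R_v$.

The $G_\psi$ preserve $W_v^0$. Every other operator applies, in each block, a map compatible with the $\ell_v$, and then extracts one of the $w_i$. By the claim, the family $(W_v^0)$ has defect $O(bs)$. It remains to add at most $bs$ dimensions to each $W_v^0$ to reach the dimension $e_vs^2$.

2) The space $Y_v=W_v\otimes_KF_0$ satisfies the hypothesis of Lemma \ref{rigid} with $2t$ in place of $t$, and $Y_v[j]=W_v[j]\otimes_KF_0$. So there are integers $0\leq e'_v\leq c_v$ with
\begin{equation}\label{dims}
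\sum_j|\dim W_v[j]-e'_vs|=O(t).
\end{equation}
This gives the first assertion.

Assume now that $e'_v=e_v$ for all $v$ and that $t\leq\eta_0s^2$, with $\eta_0$ small. For $z\in P$, the maps $z^{(0)}$ and $z^{(1)}$ induce $K$-linear maps $W_v\to V_v/W_v$. The defect $\delta(z;Y_v)$ is the rank over $K(T)$ of the induced pencil $z^{(0)}+Tz^{(1)}$, which is at least the rank of either coefficient. Lemma \ref{rigid} thus gives
$$\delta(z^{(i)};W_v)=O(t)\qquad\text{for all }z\in P\text{ and }i=0,1.$$
A polynomial $z=x+Ty$ with $x,y\in P$ acts on $P$ as $x^{(0)}+T(x^{(1)}+y^{(0)})+T^2y^{(1)}$. By (\ref{slices}), we deduce that
\begin{equation}\label{allz}
\sum_j\delta(z;W_v[j],W_v[j]^+)=O(t)\qquad\text{whenever }\deg z<2s.
\end{equation}
Likewise, $\sum_j\delta(\bar f;W_v[j],W_w[j])\leq t$ for each arrow $f$ from $v$ to $w$.

Fix a small constant $\gamma\leq 1/8$. We average (\ref{allz}) over $z$, and add up these boundedly many inequalities together with (\ref{dims}). If $\eta_0$ is small enough in terms of $\gamma$, we find a single index $j$ such that, for all $v$ and all arrows $f$, the numbers
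$$|\dim W_v[j]-e_vs|,\qquad \mathbb E_z\,\delta(z;W_v[j],W_v[j]^+),\qquad\delta(\bar f;W_v[j],W_w[j])$$
are at most $\gamma s$.

For $v\leq5$, let $\ell_v$ be the line given by Lemma \ref{line} for $W_v[j]$, and let $\ell_6=0$. For $v\leq 5$, the dimension of $\ell_v\cap P^{c_v}$ is $s$ minus the height of $\ell_v$, so this height is $O(\gamma s)$. For every $v$, one passes from $W_v[j]$ to $\ell_v\cap P^{c_v}$ by removing and adding $O(\gamma s)$ dimensions. Here the implied constants do not depend on $\gamma$, provided that $s\geq1/\gamma$. For each arrow $f$ from $v$ to $w$, we obtain
$$\delta(\bar f;\ell_v\cap P^{c_v},\ell_w\cap P^{c_w})=O(\gamma s).$$

For $v\leq5$, the polynomial vectors of $\ell_v$ of degree less than $s/(2q^2)$ form a space of dimension at least $s/(2q^2)-O(\gamma s)$. If $\gamma$ was chosen small enough, this space contains a vector $u\neq0$ with $\bar f(u)\in\ell_w$. Since $f(u)$ has degree less than $s$, we have $f(u)=\bar f(u)$. As $f$ is linear or semilinear over $F$, it follows that $f(\ell_v)\subset\ell_w$. So $(\ell_v)$ is a solution of the diagram. This ends the proof of Proposition \ref{transfer}, and with it the proofs of Theorems \ref{hard} and \ref{matrices}.
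\end{proof}

\begin{thebibliography}{99}
\bibitem{bcmt} D. Bartoli, B. Csajb\'ok, G. Marino and R. Trombetti, ``Evasive subspaces,'' \emph{J. Combin. Des.}, vol. 29, 2021.
\bibitem{bs} E. Ben-Sasson and M. Sudan, ``Short PCPs with polylog query complexity,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{by} J. Bourgain and A. Yehudayoff, ``Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{cas} J. W. S. Cassels, ``Bounds for the least solutions of homogeneous quadratic equations,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 51, 1955.
\bibitem{dr} V. Dlab and C. M. Ringel, ``Indecomposable representations of graphs and algebras,'' \emph{Mem. Amer. Math. Soc.}, no. 173, 1976.
\bibitem{duc} J. Ducoat, ``Generalized rank weights: a duality statement,'' arXiv:1306.3899.
\bibitem{do} J. Ducoat and F. Oggier, ``Rank weight hierarchy of some classes of cyclic codes,'' arXiv:1407.3962.
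\bibitem{ds} Z. Dvir and A. Shpilka, ``Towards dimension expanders over finite fields,'' \emph{Combinatorica}, vol. 31, 2011.
\bibitem{dw} Z. Dvir and A. Wigderson, ``Monotone expanders: constructions and applications,'' \emph{Theory Comput.}, vol. 6, 2010.
\bibitem{eis} K. Eisentr\"ager, ``Integrality at a prime for global fields and the perfect closure of global fields of characteristic $p>2$,'' \emph{J. Number Theory}, vol. 114, 2005.
\bibitem{veb} P. van Emde Boas, ``The convenience of tilings,'' in \emph{Complexity, Logic, and Recursion Theory}, Marcel Dekker, 1997.
\bibitem{gab} P. Gaborit, ``Maximum-likelihood decoding of Gabidulin codes is NP-hard even in dimension one,'' arXiv:2610.34404.
\bibitem{gz} P. Gaborit and G. Z\'emor, ``On the hardness of the decoding and the minimum distance problems for rank codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{gjv} V. Gandikota, V. Jha and S. Venkitesh, ``On the NP-hardness of rank-metric minimum distance and syndrome decoding, at every rate,'' arXiv:2610.40825.
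\bibitem{kt} G. Kun and A. Thom, ``Inapproximability of actions and Kazhdan's property (T),'' arXiv:1901.03963.
\bibitem{kuri} J. Kurihara, R. Matsumoto and T. Uyematsu, ``Relative generalized rank weight of linear codes and its applications to network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{len} H. W. Lenstra, Jr., ``Finding isomorphisms between finite fields,'' \emph{Math. Comp.}, vol. 56, 1991.
\bibitem{mp} U. Mart\'inez-Pe\~nas, ``Generalized rank weights of reducible codes, optimal cases and related properties,'' arXiv:1603.06477.
\bibitem{fred} F. Oggier and A. Sboui, ``On the existence of generalized rank weights,'' in \emph{Proc. ISITA}, 2012.
\bibitem{poo} B. Poonen, ``Characterizing integers among rational numbers with a universal-existential formula,'' \emph{Amer. J. Math.}, vol. 131, 2009.
\bibitem{rand} T. H. Randrianarisoa, ``A geometric approach to rank metric codes and a classification of constant weight codes,'' \emph{Des. Codes Cryptogr.}, vol. 88, 2020.
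\bibitem{rei} M. Reineke, ``Every projective variety is a quiver Grassmannian,'' \emph{Algebr. Represent. Theory}, vol. 16, 2013.
\bibitem{rin} C. M. Ringel, ``Quiver Grassmannians for wild acyclic quivers,'' \emph{Proc. Amer. Math. Soc.}, vol. 146, 2018.
\bibitem{ron} L. R\'onyai, ``Computing the structure of finite algebras,'' \emph{J. Symbolic Comput.}, vol. 9, 1990.
\bibitem{sho} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol. 54, 1990.
\bibitem{stich} H. Stichtenoth, ``On the dimension of subfield subcodes,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{voi} J. Voight, \emph{Quaternion Algebras}, Graduate Texts in Mathematics, vol. 288, Springer, 2021.
\end{thebibliography}

\end{document}
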